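\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\ff}[2]{#1^{\underline{#2}}}
\newcommand{\gap}{f_{\Delta(n,r)}-f_{\min}^{(r-d)}}
\newcommand{\range}{(\overline f-\underline f)}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A sharp error analysis for polynomial optimization\\ over the simplex in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum of a form of degree $d$ in $n$ variables over the standard simplex lies between
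P\'olya's lower bound of order $r$ and the least value on the grid with denominator $r$.
Sun bounded the gap between the two, relative to the range of the form, by $d^{O(d)}/r$.
We determine the worst-case relative gap $K$ in terms of all three parameters: up to absolute
constant factors, $\log(1+K)$ equals $d^2/r+\min\{\tau,\sqrt\tau\}$, where
$\tau=d^2\min\{n,d\}/r$. For $1\ll n\ll d$ and $r\gg d^2/n$ we also find the sharp constant:
$K=\sinh^2\big((\frac12+o(1))\,d\sqrt{n/r}\big)$. Finally, we refine the bound for forms of
degree at most $k$ in each variable. This refinement contains the known square-free bound and
has optimal order for $4d/k\le n\le d$.
\end{abstract}

\section{Introduction and preliminaries}

Let $f$ be a real form of degree $d$, and let
\[
\underline f:=\min_{x\in\Delta_n}f(x),\qquad \overline f:=\max_{x\in\Delta_n}f(x),\qquad
\text{where }\ \Delta_n:=\Big\{x\in\R^n_+:\sum_{i=1}^nx_i=1\Big\}.
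\]
Computing $\underline f$ is NP-hard already for $d=2$, but for each fixed $d$ there is a
polynomial time approximation scheme \cite{BK02,KLP06}. It encloses $\underline f$ between two
bounds, recalled below. Our subject is the largest possible length of this enclosure, in units
of $\overline f-\underline f$.

\subsubsection*{Notation}
We always assume $n\ge2$ and $r\ge d\ge2$. The space of forms of degree $d$ in $n$ variables is
$\cH_{n,d}$, and $\|f\|:=\max_{\Delta_n}|f|$. We put $I(n,r):=\{\alpha\in\N^n:|\alpha|=r\}$,
where $|\alpha|=\sum_i\alpha_i$. For vectors other than multi-indices, $|\cdot|$ is the
Euclidean norm. Falling and rising factorials are written $\ff ak$ and $(a)_k$, and
$\ff\alpha\beta:=\prod_i\ff{\alpha_i}{\beta_i}$. The Chebyshev polynomials are $T_j$.
The letters $c,C$ stand for positive constants that may change from line to line. They are
absolute unless stated otherwise, and $A\asymp B$ means $cB\le A\le CB$. We abbreviate
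\[
u:=d^2/r,\qquad w:=d\sqrt{n/r}.
\]
Let $\phi(z):=-\log(1-z)$ and $\Phi(z):=\int_0^z\phi$, so that $\Phi(z)\le z^2$ on $[0,1]$.
Since $\phi'\ge1$, comparing $\sum_{j<k}\phi(j/r)$ with an integral gives, for $0\le k\le r$,
\begin{equation}\label{fall}
r\,\Phi(k/r)-\phi(k/r)\le\log\frac{r^k}{\ff rk}\le r\,\Phi(k/r)-\frac k{2r}\le\frac{k^2}r .
\end{equation}

\subsubsection*{Upper bounds from regular grids}
The upper bound $f_{\Delta(n,r)}$ is the minimum of $f$ on
$\Delta(n,r):=\{\alpha/r:\alpha\in I(n,r)\}$. Its relative error was shown to be at most $1/r$
for $d=2$ by Bomze and de Klerk \cite{BK02}, and $d^{O(d)}/r$ in general by de Klerk, Laurent
and Parrilo \cite{KLP06}; see also \cite{KLS15a}. The error is $O(1/r^2)$ if the constant may
depend on $f$ \cite{KLS15b,KLSV17}. A dependence on $d^d$ is still present in the recent
extension of grid search to families of polynomials \cite{BCCF26}.

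\subsubsection*{Lower bounds from P\'olya's theorem}
The lower bound $f^{(r-d)}_{\min}$ is the largest $\lambda$ for which
$(\sum_ix_i)^{r-d}f-\lambda(\sum_ix_i)^r$ has no negative coefficient. It is nondecreasing in $r$.
For $\alpha\in I(n,r)$ define a linear functional $b_\alpha$ on polynomials by
\[
b_\alpha(x^\beta):=\ff\alpha\beta/\ff r{|\beta|}\quad\text{if }|\beta|\le r,\qquad
b_\alpha(x^\beta):=0\quad\text{otherwise}.
\]
Homogenizing a polynomial with powers of $\sum_i x_i$, to a degree at most $r$, does not change
$b_\alpha$, because $\sum_i\ff\alpha{\beta+e_i}=(r-|\beta|)\ff\alpha\beta$. By \cite{PR01} (see
\cite[Lemma 1]{Sun13}),
\begin{equation}\label{polya}
f_{\min}^{(r-d)}=\min_{\alpha\in I(n,r)}b_\alpha(f).
\end{equation}
Let $K(n,d,r)$ be the least number such that
\[
\gap\le K(n,d,r)\,\range\qquad\text{for all }f\in\cH_{n,d}.
\]
The estimate we improve is the following one of Sun, which refines \cite{KLP06} for large $r$.

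\begin{theorem}[\cite{Sun13}]\label{sun}
One has $\displaystyle K(n,d,r)\le\frac{\ff{(r+d-1)}d-r^d}{\ff rd}\binom{2d-1}dd^d$.
\end{theorem}

Sun also obtains the factors $\frac1{r-1}$ for $d=2$, $\frac{4r}{(r-1)(r-2)}$ for $d=3$, and
$r^d/\ff rd-1$ for square-free forms, and asks whether the cubic one is tight. Faster rates in
$r$ hold for the more expensive sum-of-squares hierarchies; see \cite{Blo26} for an overview.

\subsubsection*{Bernstein coefficients}
The numbers $b_\alpha(f)$ are the coefficients of $f$ in the Bernstein basis of degree $r$. Put
\[
\kappa(n,d,r):=\max\{|b_\alpha(f)|:\ f\in\cH_{n,d},\ \|f\|\le1,\ \alpha\in I(n,r)\}\ge1 .
\]
This quantity is nondecreasing in $n$ and in $d\le r$, and by \eqref{polya} it is nonincreasing
in $r$. If $\|f\|\le1$ and $|b_\alpha(f)|>1$ for some $\alpha$ with $|\alpha|\ge r$, then one of
$\pm f$ has relative gap at least $(|b_\alpha(f)|-1)/2$. Hence
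\begin{equation}\label{kappaK}
\kappa(n,d,r)\le1+2K(n,d,r).
\end{equation}
The number $\kappa(n,d,d)$ is the condition number of the Bernstein basis. It was studied by
Lyche and Scherer \cite{LS00} and, as a polarization constant, by Janson \cite{Jan18}. The
analyses in \cite{KLP06,Sun13} pass through the Bernstein coefficients of degree $d$. As
$\kappa(2,d,d)$ is already exponential in $d$, that route cannot give a bound polynomial in $d$.
We work with the coefficients of degree $r$ directly.

\subsubsection*{Contribution of the paper}
Let $\tau:=d^2\min\{n,d\}/r$. We prove the explicit bound
$K(n,d,r)\le\frac12\big(e^{5d^2/r}\cosh(2\sqrt\tau)-1\big)$, and we show that for all $n,d,r$
\[
\log\big(1+K(n,d,r)\big)\asymp\frac{d^2}r+\min\{\tau,\sqrt\tau\}.
\]
Thus a relative gap $\varepsilon\le1$ requires, in the worst case, exactly the order
$r\asymp d^2\min\{n,d\}/\varepsilon$. When $n\to\infty$, $n/d\to0$ and $d^2/(nr)\to0$, we
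obtain the sharp asymptotic formula
\[
K(n,d,r)=\sinh^2\Big((1+o(1))\,\frac d2\sqrt{\frac nr}\Big).
\]
For forms of degree at most $k$ in each variable we prove a finer bound. If $4d/k\le n\le d$, it
reduces the rate $nd^2/r$ to $ndk/r$, and this is again optimal. We also answer Sun's question
on cubics.

A bound of order $d^3/r$ has a precedent in Zhandry's work on small-range distributions
\cite{Zha12}: a polynomial $p$ of degree $d$ with $0\le p(1/m)\le1$ for all integers $m\ge1$
satisfies $|p(1/r)-p(0)|=O(d^3/r)$. Our dimension-free estimate in Section~\ref{many} is in the
same spirit. Most of our work concerns the dependence on $n$ and $k$, and the matching lower bounds.

\subsubsection*{Structure}
Section~\ref{cubic} treats cubics. Section~\ref{many} gives the dimension-free bound, and
Section~\ref{few} gives the sharp bound for $n\le d$. Section~\ref{general} determines the order
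for all parameters, and Section~\ref{partial} deals with bounded partial degrees.

\section{The cubic case}\label{cubic}

\begin{theorem}\label{thmcubic}
For $r\ge3$ one has $K(n,3,r)\le\frac4{r-2}$.
\end{theorem}

\begin{proof}
Fix $\alpha\in I(n,r)$. As in \cite{KLS15b}, draw $m\le r$ balls without replacement from an urn
with $\alpha_i$ balls of colour $i$, and let $X\in\Delta_n$ be the vector of colour frequencies.
Expand $f(X)$ trilinearly over triples of draws, and group the triples by the number of distinct
draws. This gives
\[
\E f(X)=m^{-3}\big(mA+3m(m-1)B+m(m-1)(m-2)b_\alpha(f)\big)
\]
with $A,B$ independent of $m$. So $\E f(X)=P(1/m)$, where $\deg P\le2$, $P(0)=b_\alpha(f)$ and
$P(1/r)=f(\alpha/r)$. Interpolation at $1,\frac12,\frac1r$ yields
\[
f(\alpha/r)-b_\alpha(f)=\frac{4P(1/2)}{r-2}-\frac{P(1)}{r-1}-\frac{(3r-2)P(1/r)}{(r-1)(r-2)}
\le\frac4{r-2}\range,
\]
since the three coefficients sum to zero. Now choose $\alpha$ optimal in \eqref{polya}.
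\end{proof}

So the cubic bound of \cite{Sun13} is never tight, whereas Theorem~\ref{thmcubic} is tight for
every $r$.

\begin{example}
Let $n=r$ and let $f$ be the homogenization of $\sum_ix_i(x_i-\frac1r)(1-x_i)$. If $x_i+x_j$ and
the other coordinates are fixed, $f$ is affine in $x_ix_j$. Hence, by a classical argument, a
minimizer or maximizer of least support has equal nonzero coordinates. The values at such points
are $(\frac1m-\frac1r)(1-\frac1m)$ for $1\le m\le r$. Thus $\underline f=f_{\Delta(n,r)}=0$ and
$\overline f=\frac{r-2}{4r}$, while $b_{(1,\dots,1)}(f)=-\frac1r$.
\end{example}

\section{The case of many variables}\label{many}

\begin{theorem}\label{thmmany}
For all $n$ one has
$\displaystyle K(n,d,r)\le\sinh^2\Big(\sum_{j=1}^{d-1}\artanh\sqrt{j/r}\Big)\le\sinh^2\sqrt{d^3/r}$.
\end{theorem}

The proof reduces the claim to the classical extremal property of the Chebyshev--Markov rational
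functions (see \cite{BE95}), which we verify directly.

\begin{proof}
Assume $0\le f\le1$ on $\Delta_n$, fix $\alpha\in I(n,r)$ and put $x=\alpha/r$. For $\theta>0$,
the mean of $f$ under the Dirichlet distribution with parameters $\theta x_i$ (on the face
containing $x$ in its relative interior) is
\[
g(\theta)=\sum_{\beta\in I(n,d)}f_\beta\frac{\prod_i(\theta x_i)_{\beta_i}}{(\theta)_d}.
\]
This function lies in $\mathcal R:=\{P/Q:\deg P\le d-1\}$, where
$Q(\theta)=\prod_{j=1}^{d-1}(\theta+j)$. It satisfies $0\le g\le1$ on $[0,\infty]$,
$g(\infty)=f(x)$ and $g(-r)=b_\alpha(f)$. The space $\mathcal R$ also contains
\[
\psi(\theta):=\sin^2\Big(\sum_{j=1}^{d-1}\arctan\sqrt{j/\theta}\Big)
=\frac1{Q(\theta)}\Big(\Im\prod_{j=1}^{d-1}(\sqrt\theta+i\sqrt j)\Big)^2,
\]
which takes the values $0,1,0,1,\dots$ at certain points
$\infty=\theta_0>\theta_1>\dots>\theta_{d-1}=0$.

For $h\in\mathcal R$, the polynomial $(h-h(\infty))Q$ has degree at most $d-2$. Interpolating it
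at the finite nodes gives $h(\infty)-h(-r)=\sum_{l=0}^{d-1}c_lh(\theta_l)$, where
$c_0=-\sum_{l\ge1}c_l$ and
\[
c_l=-\frac{Q(\theta_l)}{Q(-r)}\prod_{j\ne0,l}\frac{-r-\theta_j}{\theta_l-\theta_j}\qquad(l\ge1).
\]
For $l\ge1$ the sign of $c_l$ is $(-1)^{l-1}$. The choice $h=\prod_{l\ge1}(\theta-\theta_l)/Q$
shows that $c_0=1-\prod_{l\ge1}\frac{r+\theta_l}{r-l}<0$. Therefore
\[
f(x)-b_\alpha(f)\le\sum_{l\text{ odd}}c_l=-\psi(-r)=\sinh^2\Big(\sum_{j=1}^{d-1}\artanh\sqrt{j/r}\Big).
\]
With \eqref{polya} this is the first inequality. By monotonicity and convexity of $\artanh$, the
inner sum is at most $\sqrt{d/r}\int_0^d\artanh\sqrt{t/d}\,dt=\sqrt{d^3/r}$.
\end{proof}

This refines Theorem~\ref{sun} for every $r\ge d$. For $d=2$ it gives $\frac1{r-1}$. For $d\ge3$
it is at most $\frac dr\sinh^2d<\frac1r\binom d2\binom{2d-1}dd^d$, and the latter is at most the
bound of Theorem~\ref{sun}. For quartics and $r\to\infty$, the coefficient of $1/r$ drops from
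$53760$ to $(1+\sqrt2+\sqrt3)^2<17.2$.

\section{The case of few variables}\label{few}

\begin{theorem}\label{thmfew}
For every $\rho>1$ there is a constant $C_\rho$ such that, for $n\le d\le r$ and $f\in\cH_{n,d}$,
\[
\gap\le\frac12\Big(e^{C_\rho d^2/r}\cosh\big(\rho\,d\sqrt{n/r}\big)-1\Big)\range .
\]
For $\rho=\sqrt2$ one can take $C_\rho=5$.
\end{theorem}

The next theorem shows that no $\rho<1$ is admissible.

\begin{theorem}\label{thmsharp}
If $n\to\infty$, $n/d\to0$ and $d^2/(nr)\to0$, then
\[
K(n,d,r)=\sinh^2\Big((1+o(1))\,\frac d2\sqrt{\frac nr}\Big).
\]
\end{theorem}

\subsubsection*{The upper bound}
We use Banach's theorem \cite{Ban38}: if a real form $F$ of degree $N$ satisfies
$|F(y)|\le|y|^N$ on $\R^n$, then its symmetric $N$-linear form is bounded by the product of the
norms of its arguments. If $\|f\|\le1$, this applies to $F(y):=f(y_1^2,\dots,y_n^2)$ with $N=2d$.

The grid is handled by pipage rounding \cite{AS04}; related $O(1/r^2)$ estimates are in
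\cite{KLSV17}.

\begin{lemma}\label{round}
One has $1+2K(n,d,r)\le\kappa(n,d,r)+2uw^2$.
\end{lemma}

\begin{proof}
Normalize $\underline f=-1$ and $\overline f=1$. By Banach's theorem, $|\partial_i^2F|\le4d^2$ on
the unit ball. As $\partial_iF(y)=2y_i(\partial_if)(y_1^2,\dots,y_n^2)$, integration in $y_i$ gives
$\|\partial_if\|\le2d^2\|f\|$. Applying this twice, we get $\|(\partial_i-\partial_j)^2f\|\le16d^4$.

A point $x\in\Delta_n\setminus\Delta(n,r)$ has two coordinates $x_i,x_j\notin\frac1r\mathbb Z$.
Move in both directions $\pm(e_i-e_j)$ until one of them reaches $\frac1r\mathbb Z$. The resulting
parameter interval has length at most $1/r$. By the error bound for linear interpolation, one
endpoint has value at most $f(x)+2d^4/r^2$. Starting at a minimizer, we reach the grid in at most
$n$ steps, so $f_{\Delta(n,r)}\le-1+2uw^2$. Finally, $f_{\min}^{(r-d)}\ge-\kappa(n,d,r)$.
\end{proof}

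Next we write falling factorials as moments of complex random variables. This device resembles
the positive $P$-representation in quantum optics \cite{DG80}. The sharp constant comes from
lowering the second moment of the imaginary part from $\frac12$ to nearly $\frac14$.

\begin{lemma}\label{mom}
For $a\in\N$ let $Z_a$ be a complex random variable with independent real and imaginary parts,
where $\Re Z_a\ge0$, $(\Re Z_a)^2\sim\mathrm{Gamma}(a+\frac12)$ and $\Im Z_a\sim N(0,\frac12)$.
\begin{enumerate}
\item[(i)] One has $\E Z_a^{2k}=\ff ak$ for all $k$, and $\E e^{c|Z_a-\sqrt a|^2}\le C$.
\item[(ii)] For each $\varepsilon>0$ there are complex random variables $Y_a$ having the two
properties in (i), with $c,C$ depending only on $\varepsilon$, such that
$\E(\Im Y_a)^2\le\frac14+\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\binom{2k}{2j}=\binom kj\frac{(1/2)_k}{(1/2)_j(1/2)_{k-j}}$. So by the
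Vandermonde--Chu identity,
\[
\E Z_a^{2k}=(-1)^k(\tfrac12)_k\sum_j(-1)^j\binom kj\frac{(a+\frac12)_j}{(\frac12)_j}
=(-1)^k(-a)_k=\ff ak .
\]
The variable $\Re Z_a$ is distributed as the norm of an $N(0,\frac12I)$ vector in $\R^{2a+1}$. Its
mean $\mu_a=\Gamma(a+1)/\Gamma(a+\frac12)$ satisfies $a\le\mu_a^2\le a+\frac12$. Gaussian
concentration now gives the second claim.

(ii) By Stirling's formula $\mu_a^2-a\to\frac14$. Choose $a_0$ with
$\mu_a^2-a\le\frac14+\frac\varepsilon2$ for $a>a_0$. With independent uniform signs, define
\[
(m,W,W_0):=\begin{cases}
\big(\mu_a,\ Z_a-\mu_a,\ \pm i\sqrt{\mu_a^2-a}\,\big)&\text{if }a>a_0,\\
\big(0,\ \pm Z_a,\ \pm\sqrt a\,\big)&\text{if }a\le a_0.
\end{cases}
\]
In both cases $\E(m+W)^{2k}=\ff ak$, $\E W=\E W_0=0$ and $\E W^2=\E W_0^2$. With constants
depending only on $a_0$, we also have $|m-\sqrt a|\le C$, $|W_0|\le C$ and
$\E|W|^k\le C^k\sqrt{k!}$.

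We perturb the law of $W_0$ slightly so that it acquires all the moments of $W$. Let $R$ be large,
and put $\delta=R^{-5/2}$ and $c_k=\E W^k-(1-\delta)\E W_0^k$. For $z\in\mathbb C$ set
\[
g_s(z):=\frac{e^{-|z|^2/s}}{\pi s},\qquad h(z):=2\Re\sum_{k\ge1}\frac{c_k\bar z^k}{k!\,R^{2k}} .
\]
Here $c_1=0$, $|c_2|\le C\delta$ and $|c_k|\le C^k\sqrt{k!}$. Since
$|z/R|^k\le\sqrt{k!}\,e^{|z|^2/(2R^2)}$, we get
\[
|h|\,g_{R^2}\le C(\delta R^{-2}+R^{-3})\,g_{2R^2}\le\delta\,g_{2R^2}
\]
for large $R$, uniformly in $a$. Recall that $\int z^j\bar z^kg_s$ (over the plane) equals $k!s^k$
if $j=k$, and vanishes otherwise. Hence $(1-\delta)$ times the law of $W_0$, plus the measure with
density $\delta g_{2R^2}+hg_{R^2}$, is the law of a random variable $W'$ with
$\E W'^k=\E W^k$ for all $k$.

Put $Y_a=m+W'$. The added density is at most $2\delta g_{2R^2}$. This gives the uniform
exponential moment, and also
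$\E(\Im Y_a)^2\le\frac14+\frac\varepsilon2+2\delta R^2\le\frac14+\varepsilon$ for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmfew}]
We have $2uw^2\le4\rho^{-2}u\cosh(\rho w)$. By Lemma~\ref{round}, it therefore suffices to prove
\begin{equation}\label{kupper}
\kappa(n,d,r)\le e^{Cu}\cosh(\rho w),
\end{equation}
with $C$ depending only on $\rho$, and with $C=3$ for $\rho=\sqrt2$.

Let $\|f\|\le1$ and $\alpha\in I(n,r)$. Let $\xi+i\eta\in\mathbb C^n$ have independent
coordinates, distributed either as the $Z_{\alpha_l}$ or as the $Y_{\alpha_l}$. Then
$\ff rd\,b_\alpha(f)=\E\Re F(\xi+i\eta)$. Multilinear expansion, Banach's theorem and
\eqref{fall} give
\begin{equation}\label{expand}
|b_\alpha(f)|\le\frac1{\ff rd}\sum_{j=0}^d\binom{2d}{2j}\E\big[|\xi|^{2d-2j}|\eta|^{2j}\big]
\le e^u\sum_{j=0}^d\frac{(4u)^j}{(2j)!}\,m_j,
\end{equation}
where $m_j:=\E\big[(|\xi|^2/r)^{d-j}|\eta|^{2j}\big]$.

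\emph{The explicit bound.} Use the $Z_a$. Then $|\xi|^2$ and $|\eta|^2$ are independent gamma
variables with shapes $r+\frac n2$ and $\frac n2$. As $n\le d$, we get
$m_j\le e^u(p+\frac12)_j$ with $p=\lfloor n/2\rfloor$. Kummer's transformation yields
\[
\sum_{j\ge0}\frac{(4u)^j(p+\frac12)_j}{(2j)!}={}_1F_1(p+\tfrac12;\tfrac12;u)
=e^u\sum_{j\ge0}\frac{(4u)^j\ff pj}{(2j)!}\le e^u\cosh(\sqrt2\,w).
\]
This proves \eqref{kupper} for $\rho=\sqrt2$ and $C=3$.

\emph{The sharp bound.} Use the $Y_a$, and let constants depend on $\varepsilon$. For
$\lambda,\mu\ge0$ put $U=\lambda((\Re Y_a)^2-a)+\mu(\Im Y_a)^2$ and $W=Y_a-\sqrt a$. Since
$\E Y_a^2=a$,
\[
\E U\le(\lambda+\mu)(\tfrac14+\varepsilon),\qquad |U|\le2\lambda\sqrt a\,|W|+(\lambda+\mu)|W|^2 .
\]
If $\lambda,\mu\le\lambda_0$ with $\lambda_0$ small, then $|U|\le C\lambda^2a+\frac c2|W|^2$, with
$c$ as in Lemma~\ref{mom}. Hence $\E[U^2e^{|U|}]\le C(\lambda^2(a+1)+\mu^2)e^{C\lambda^2a}$. From
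$e^U\le1+U+U^2e^{|U|}$ we obtain
\[
\log\E e^U\le(\lambda+\mu)(\tfrac14+\varepsilon)+C\lambda^2(a+1)+C\mu^2 .
\]
Decrease $\lambda_0$ so that $C\lambda_0\le\varepsilon$ here. If $d/r>\lambda_0$, then
\eqref{kappaK} and Theorem~\ref{thmmany} give $\kappa(n,d,r)\le\exp(2u/\sqrt{\lambda_0})$, which
suffices.

So assume $d/r\le\lambda_0$, and put $\omega=\frac14+2\varepsilon$. For $\lambda\le d/r$ and
$\mu\le\lambda_0$, multiplying over the coordinates and using $n\le d$ gives
\[
\E\exp\big(\lambda(|\xi|^2-r)+\mu|\eta|^2\big)\le\exp(Cu+n\omega\mu).
\]
Choose $\lambda=(d-j)/r$ and $\mu=j/(n\omega+j/\lambda_0)$. We have
$(|\xi|^2/r)^{d-j}\le e^{\lambda(|\xi|^2-r)}$ and, for $j\ge1$,
$|\eta|^{2j}\le(j/(e\mu))^je^{\mu|\eta|^2}$. Thus $m_0\le e^{Cu}$, and for $j\ge1$
\[
m_j\le e^{Cu}(n\omega+j/\lambda_0)^j\le e^{Cu}\big(((1+\varepsilon)n\omega)^j+(Cj)^j\big).
\]
Insert this in \eqref{expand} and use $j^j/(2j)!\le1/j!$. With
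$\rho^2=(1+\varepsilon)(1+8\varepsilon)$ we find
$|b_\alpha(f)|\le e^{Cu}(\cosh(\rho w)+e^{Cu}-1)\le e^{2Cu}\cosh(\rho w)$.
Every $\rho>1$ arises in this way.
\end{proof}

\subsubsection*{The lower bound}
On the sphere, the natural extremal candidate is a Chebyshev polynomial of a linear form. Such a
polynomial is not even in each variable, so it does not descend to the simplex. The following
weighted symmetrization repairs this at the cost of $n$ in the degree. For a univariate polynomial
$p(s)$ and $v_i^2=nx_i$, put
\[
\cA p(x):=\sum_{\sigma\in\{\pm1\}^n}\ \prod_{i=1}^n\frac{(1+\sigma_iv_i)^2}4\cdot
p\Big(\frac1n\sum_{i=1}^n\sigma_iv_i\Big).
\]
This is a polynomial in $x$ of degree at most $n+\lfloor\frac12\deg p\rfloor$, and its value at the
barycentre is $p(1)$. On $\Delta_n$ the argument of $p$ lies in $[-1,1]$. The weights are
nonnegative, and their sum is $\prod_i\frac{1+nx_i}2\le1$ by the AM--GM inequality. Hence
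$\|\cA p\|\le\max_{[-1,1]}|p|$.

When $r=na$ with $a\in\N$, we write $\ell(p):=b_{(a,\dots,a)}(\cA p)$.

\begin{lemma}\label{power}
Suppose that $r=na$, $n\to\infty$, $t\ge n$ and $t/r\to0$. Then there are integers $M$ with
$M/t\to1$ and $\log\ell(s^M)\ge(1-o(1))\,tn/(8r)$.
\end{lemma}

\begin{proof}
Put $A=tn/(8r)$, $\nu=t/n$ and $R(\beta):=b_{(a,\dots,a)}((nx)^\beta)\ge0$. For $|\beta|\le r$,
\[
R(\beta)=\frac{r^{|\beta|}}{\ff r{|\beta|}}\prod_i\frac{\ff a{\beta_i}}{a^{\beta_i}} .
\]
Each $\cA(s^M)$ is a convex combination of monomials $(nx)^\beta$ with $|\beta|\le n+M/2$. Let $N$
be Poisson with mean $t$. Since $\E s^N=e^{t(s-1)}$, we have $\E\cA(s^N)=\prod_iq(nx_i)$, where
\[
q(v^2)=\tfrac14(1+v)^2e^{\nu(v-1)}+\tfrac14(1-v)^2e^{-\nu(v+1)} .
\]
So $\E\ell(s^N)=\E R(\beta)$, where $\beta_1,\dots,\beta_n$ are independent with probability
generating function $q$. Their mean is $m=(\nu+1)/2\in[1,\nu]$, and their variance is
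$\frac14(\nu+\frac12+\frac12e^{-2\nu})\le m/2$. In particular $\E\beta_1^2\le2m^2$.

Let $\gamma=(t/r)^{1/3}\to0$, so that $m/a\le\gamma^3$. Let $\beta'$ be $\beta$ conditioned on
$\beta_i\le\gamma a$ for all $i$. The second moment bound gives
\[
\pi:=\Pr(\beta_1>\gamma a)\le\frac{2\gamma m}a,\qquad
\E\beta_1'\ge(1-2\gamma^2)m,\qquad \Var\beta_1'\le\frac m{2(1-\pi)} .
\]
Write $z_i=\beta_i'/a\in[0,\gamma]$ and $\bar z=\frac1n\sum_iz_i$. By \eqref{fall},
\[
\log R(\beta')\ge\frac{n\bar z}2-\phi(\bar z)+r\Phi(\bar z)-a\sum_i\Phi(z_i).
\]
On $[0,\gamma]$ we have $\phi(z)\le z/(1-\gamma)$ and $0\le\Phi''\le1/(1-\gamma)$. Thus
$\E\Phi(\bar z)\ge\Phi(\E z_1)\ge\E\Phi(z_1)-\frac{\Var z_1}{2(1-\gamma)}$. Jensen's inequality now
gives
\[
\log\E\ell(s^N)\ge n\log(1-\pi)+\frac na\Big[\Big(\frac12-\frac1{n(1-\gamma)}\Big)\E\beta_1'
-\frac{\Var\beta_1'}{2(1-\gamma)}\Big]\ge(1-o(1))\frac{nm}{4a},
\]
and $nm/(4a)\ge A$.

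It remains to select one value of $N$. Put $k=n+N/2$. By \eqref{fall},
$\ell(s^N)-1\le\frac{k^2}r\exp(\min\{k,k^2/r\})$. For $N\le20t$ this is at most $e^{o(t)}/r$, and
for $N>20t$ it is at most $Ce^N/r$. For fixed $\delta\in(0,1)$ the probability of $|N-t|>\delta t$ is
exponentially small in $t$. Also $\E[e^N;N>20t]\le e^{(e^2-21)t}$. Hence the event
$|N-t|>\delta t$ contributes at most $o(1/r)=o(A)$ to $\E[\ell(s^N)-1]$. So some $M$ with
$|M-t|\le\delta t$ has $\ell(s^M)\ge e^{(1-o(1))A}-o(A)\ge e^{(1-o(1))A}$. Finally, let
$\delta\to0$ slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmsharp}]
The hypotheses give $w/n\to0$, so $u=w^2/n=o(\min\{w,w^2\})$. Theorem~\ref{thmfew} therefore yields
$1+2K(n,d,r)\le\cosh((1+o(1))w)$. By \eqref{kappaK}, it remains to prove
\begin{equation}\label{klower}
\kappa(n,d,r)\ge\cosh((1-o(1))w).
\end{equation}
Rounding $r$ up to a multiple of $n$ does not increase $\kappa$, and it changes $w$ by a factor
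$1-o(1)$. So assume $n\mid r$. If \eqref{klower} fails, then along a subsequence
$\kappa(n,d,r)\le\cosh((1-\varepsilon)w)$ for a fixed $\varepsilon\in(0,1)$, and
$w\to w_0\in[0,\infty]$.

Let $M$ be given by Lemma~\ref{power}, for a value of $t$ chosen below. Let $S_M$ be a sum of $M$
independent uniform signs, and put $X=|S_M|/(2d)$. We use the standard estimate
\begin{equation}\label{walk}
\E\exp\big(\lambda S_M^2/(2M)\big)\le(1-\lambda)^{-1/2}\qquad(0\le\lambda<1),
\end{equation}
and the identity $s^M=\E T_{|S_M|}(s)$, which underlies \cite{NR76}. The identity gives
$\ell(s^M)\le\E\kappa(n,j,r)$, where $j=n+\lfloor dX\rfloor$. Note that $n\le j\le r$ eventually.

Let $J=[1-\varepsilon,1-\varepsilon/2]$. Put $g(x)=1-\varepsilon$ for $x\in J$, and $g(x)=x$
otherwise. If $X\in J$, then eventually $j\le d$, and we bound $\kappa(n,j,r)$ by our assumption.
Otherwise we bound it by \eqref{kupper}. For each fixed $\gamma>0$ we obtain, eventually,
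\begin{equation}\label{key}
\ell(s^M)\le\E\Big[\exp\big(\gamma\min\{w,w^2\}(1+X^2)\big)
\cosh\big(w\,(g(X)+\gamma+\gamma X)\big)\Big].
\end{equation}

\emph{Case $w_0<\infty$.} Take $t=4d^2$. Then $t/r=4w^2/n\to0$ and
$\log\ell(s^M)\ge(1-o(1))w^2/2$. Moreover $X$ converges in distribution to $|G|$, where
$G\sim N(0,1)$. Put $\psi(x)=(\cosh(w_0x)-1)/w_0^2$, read as $x^2/2$ if $w_0=0$.
Subtract $1$ from both sides of \eqref{key} and divide by $w^2$. For small $\gamma$ the integrand
on the right is then at most $C(w_0)e^{X^2/8}$, so it is uniformly integrable by \eqref{walk}.
Pass to the limit and then let $\gamma\to0$. Since $\E\cosh(w_0G)=e^{w_0^2/2}$, we get
$\E\psi(|G|)\le\E\psi(g(|G|))$. This is false, because $\psi$ is strictly increasing.

\emph{Case $w_0=\infty$.} Let $\theta=1-3\varepsilon/4$ and $t=4\theta d^2/w$. Then $t\ge n$,
$t/r=4\theta w/n\to0$ and $\log\ell(s^M)\ge(1-o(1))\theta w/2$. As $\theta$ is interior to $J$,
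there is $\delta>0$ with
\[
\frac\theta2+\frac{x^2}{2\theta}-g(x)=\frac{(x-\theta)^2}{2\theta}+x-g(x)\ge\delta(1+x^2)
\qquad(x\ge0).
\]
The integrand in \eqref{key} is at most $\exp(wg(X)+3\gamma w(1+X^2))$. Take $\gamma=\delta/6$ and
note that $wX^2/\theta=S_M^2/t$. By \eqref{walk} and $M/t\to1$,
\[
\ell(s^M)\le e^{(\theta-\delta)w/2}\,\E\exp\big((1-\delta\theta)S_M^2/(2t)\big)
=O\big(e^{(\theta-\delta)w/2}\big).
\]
This contradicts the lower bound on $\ell(s^M)$.
\end{proof}

\section{The general case}\label{general}

\begin{theorem}\label{thmgen}
For all $n\ge2$ and $r\ge d\ge2$, with $\tau=d^2\min\{n,d\}/r$, one has
\[
\log\big(1+K(n,d,r)\big)\asymp\log\kappa(n,d,r)\asymp\frac{d^2}r+\min\{\tau,\sqrt\tau\}.
\]
\end{theorem}

The term $d^2/r$ is needed already for two variables.

\begin{example}\label{two}
Let $h=\lfloor d/2\rfloor$, $a=\lceil r/2\rceil$ and $f=T_{2h}(x_1-x_2)$. The coefficient of
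$s^{2j}$ in $T_{2h}(s)$ is $(-1)^{h-j}4^j\prod_{i=0}^{j-1}(h^2-i^2)/(2j)!$. Expanding
$(1+t)^a(1-t)^a$ gives
\[
b_{(a,a)}\big((x_1-x_2)^{2j}\big)=\frac{(-1)^j(2j)!}{2^jj!\prod_{i=1}^j(2a-2i+1)} .
\]
So all terms of $b_{(a,a)}(f)$ have the same sign, and
$|b_{(a,a)}(f)|\ge\sum_j\binom hj(2h/r)^j=(1+2h/r)^h$. Hence
$\log\kappa(n,d,r)\ge h^2/r\ge u/9$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thmgen}]
Theorems~\ref{thmmany} and~\ref{thmfew} give $1+2K(n,d,r)\le e^{5u}\cosh(2\sqrt\tau)$, and
$\log\cosh x\asymp\min\{x,x^2\}$. By \eqref{kappaK} and Example~\ref{two}, it remains to show
$\log\kappa(n,d,r)\ge c\min\{\tau,\sqrt\tau\}$.

By \eqref{klower} there is an absolute $\delta\in(0,1)$ such that
$\kappa(n',d,r)\ge\cosh(\frac12\sqrt{n'u})$ whenever $1/\delta\le n'\le\delta d$ and
$u\le\delta n'$. Take $n'=\min\{n,\lfloor\delta d\rfloor\}$, so that $\tau\le(n'+1)u/\delta$.
If $n'$ meets these conditions, we are done by monotonicity in $n$. If $n'<1/\delta$, then
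$\tau\le Cu$. If $n'\ge1/\delta$ and $u>\delta n'$, then $\sqrt\tau\le Cu$. In these two cases
Example~\ref{two} suffices.
\end{proof}

In particular, if $\underline f>0$, then $(\sum_ix_i)^{r-d}f$ has nonnegative coefficients as soon
as $r\ge Cd^2\min\{n,d\}\,\overline f/\underline f$. The bound of Powers and Reznick \cite{PR01}
involves instead the largest absolute Bernstein coefficient of degree $d$, which can exceed
$\overline f$ by a factor exponential in $d$.

\begin{remark}
The constant $\frac14$ implicit in Theorem~\ref{thmsharp} also appears in the convergence rate for
fixed $n\le d$:
\[
\tfrac14(n-1)(d-n)^2\le\liminf_{r\to\infty}rK(n,d,r)\le\limsup_{r\to\infty}rK(n,d,r)
\le\tfrac14(n-1)d^2 .
\]
Indeed, uniformly for $0\le f\le1$ and $x=\alpha/r$ we have
$b_\alpha(f)=f(x)-\frac1{2r}Lf(x)+O(r^{-2})$, where $Lf=\sum_ix_i\partial_i^2f-d(d-1)f$. By
compactness, the upper limit is at most $\frac12Lf(x)$ for some such $f$ and some $x\in\Delta_n$
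with $f(x)=0$. Let $H$ be the Hessian of $F$ at $y=(\sqrt{x_i})_i$. As $\partial_if(x)\ge0$, we have
$Lf(x)\le\frac14\operatorname{tr}H$, with equality for interior $x$. Moreover $Hy=0$, and
Bernstein's inequality on great circles bounds the other eigenvalues by $2d^2$. This gives the upper
bound. For the lower bound, homogenize $\cA(\frac12-\frac12T_{2d-2n})$ and take
$\alpha_i=\lceil r/n\rceil$. Then $x$ is the barycentre, and
$F\ge(1-o(1))\sin^2((d-n)\vartheta)$ at small spherical distance $\vartheta$ from $y$. So
$\operatorname{tr}H\ge2(n-1)(d-n)^2$.
\end{remark}

\section{The case of bounded partial degrees}\label{partial}

For $1\le k\le d$, define $K_k(n,d,r)$ like $K(n,d,r)$, but for forms of degree at most $k$ in
each variable.

\begin{theorem}\label{thmpart}
For all $n$ one has
$\displaystyle K_k(n,d,r)\le\frac{r^d}{\ff rd}\exp\Big(\frac{C(k-1)\,d\,\min\{n,dk\}}r\Big)-1$.
\end{theorem}

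We need the Markov inequality for the Hermite weight (see \cite{Fre77}): a real polynomial $P$ of
degree at most $m$ satisfies $\sup_\R|P'(y)|e^{-y^2}\le C_0\sqrt m\,\sup_\R|P(y)|e^{-y^2}$, with an
absolute constant $C_0$.

\begin{proof}
Put $\lambda=d/r$. On univariate polynomials of degree at most $k$, consider the norm
$\|p\|_\lambda=\sup_{t\ge0}|p(t)|e^{-\lambda t}$ and the functionals
$\Lambda_ap=((1+\partial)^ap)(0)$, for which $\Lambda_at^j=\ff aj$. We claim that
\begin{equation}\label{uni}
|\Lambda_ap-p(a)|\le(e^{\omega_a}-1)\,e^{\lambda a}\|p\|_\lambda,\qquad
\omega_a:=C(k-1)\lambda\min\{1,ak\lambda\}.
\end{equation}
For $k=1$ the left side vanishes. Let $k\ge2$ and $\|p\|_\lambda=1$, and put $P(y)=p(y^2)$ and
$\sigma=C_0\sqrt{2k\lambda}$. Then $|P^{(j)}(y)|\le\sigma^je^{\lambda y^2}$. As $P'(0)=0$, we also
have $|P'(y)|\le\sigma^2|y|e^{\lambda y^2}$. So $\partial$ has operator norm at most $\sigma^2/2$.

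Let $W=Z_a-\sqrt a$. By Lemma~\ref{mom}(i), $\Lambda_ap=\E P(\sqrt a+W)$ and
$2\sqrt a\,\E W=-\E W^2$. Taylor expansion at $\sqrt a$ gives
\[
e^{-\lambda a}|\Lambda_ap-p(a)|\le\frac{\sigma^2}2\E|W|^2+\sum_{j\ge2}\frac{\sigma^j\E|W|^j}{j!}
\le\sigma^2\,\E\big[|W|^2e^{\sigma|W|}\big]\le e^{C\sigma^2}-1 .
\]
Next, the shift $\mathsf Sp(t)=p(t+1)$ has norm at most $e^\lambda$. By Taylor's formula,
$\mathsf S-1-\partial$ has norm at most $e^\lambda\sigma^4/8$. So $(1+\partial)^a-\mathsf S^a$ has
norm at most $e^{\lambda a}(e^{a\sigma^4/8}-1)$. These two estimates prove \eqref{uni}.

We may assume $f(e_1)=0$. This is automatic if $k<d$, and if $k=d$ we subtract
$f(e_1)(\sum_ix_i)^d$. After scaling, $\|f\|\le\overline f-\underline f=1$. On $\R^n_+$ we then have
$|f(x)|\le(\sum_ix_i)^d\le r^de^{-d}\prod_ie^{\lambda x_i}$.

Now $\ff rd\,b_\alpha(f)=(\Lambda_{\alpha_1}\otimes\dots\otimes\Lambda_{\alpha_n})f$. Write each
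$\Lambda_{\alpha_i}$ as evaluation at $\alpha_i$ plus a remainder, expand the product, and apply
\eqref{uni} one variable at a time. This gives
\[
|\ff rd\,b_\alpha(f)-f(\alpha)|\le r^d(e^\Omega-1),\qquad
\Omega:=\sum_i\omega_{\alpha_i}\le C(k-1)\lambda\min\{n,dk\}.
\]
Hence $|b_\alpha(f)-f(\alpha/r)|\le e^\Omega r^d/\ff rd-1$, and \eqref{polya} completes the proof.
\end{proof}

For $k=1$ this is exactly the square-free bound of \cite{Sun13}. For any fixed $k$ and $r\ge d^2$
it gives $O(d^2/r)$ in every dimension. Products of the extremal forms of Section~\ref{general} show
that the dependence on $k$ is correct when $n\le d$.

\begin{corollary}
If $4d/k\le n\le d$, then
$\displaystyle\log\big(1+K_k(n,d,r)\big)\asymp\frac{d^2}r+\min\Big\{\frac{ndk}r,\ d\sqrt{\frac nr}\Big\}$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{fall} and Theorems~\ref{thmfew} and~\ref{thmpart}. For the
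lower bound put $B=\lfloor d/k\rfloor\ge d/(2k)$, $q=\lceil r/d\rceil\le2r/d$ and
$n'=\lfloor n/(B+1)\rfloor$. Then $2\le n'\le k$ and $n'\ge nk/(4d)$.

Choose $B+1$ disjoint blocks of $n'$ variables. On block $l\in\{1,\dots,B\}$ take a form $f_l$ of
degree $k_l=k$ and an index $\alpha^l\in I(n',qk)$ with $\|f_l\|=1$ and
$b_{\alpha^l}(f_l)=\kappa(n',k,qk)$. On block $0$ let $f_0$ be the sum of the variables raised to the
power $k_0=d-Bk$, and take any $\alpha^0\in I(n',qk_0)$; omit this block if $k_0=0$.

The form $f=\prod_l(d/k_l)^{k_l}f_l$ has partial degrees at most $k$, and $\|f\|\le1$ by the
weighted AM--GM inequality. For the concatenated index $\alpha\in I(n,qd)$,
\[
b_\alpha(f)=\kappa(n',k,qk)^B\cdot\frac{\prod_l\prod_{j=0}^{k_l-1}(qd-jd/k_l)}{\ff{(qd)}d}.
\]
For $0\le i<d$, exactly $\sum_l(\lfloor ik_l/d\rfloor+1)>i$ of the $d$ numbers $jd/k_l$ are at most
$i$. So the fraction is at least $1$. As $qd\ge r$, the argument for \eqref{kappaK} and
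Theorem~\ref{thmgen} give
\[
\log\big(1+2K_k(n,d,r)\big)\ge cB\Big(\frac kq+\min\Big\{\frac{kn'}q,\sqrt{\frac{kn'}q}\Big\}\Big).
\]
Substituting the bounds on $B$, $q$ and $n'$ proves the claim.
\end{proof}

\begin{remark}
Two questions are not settled here. One is the sharp constant of Theorem~\ref{thmsharp} when $n$ is
proportional to $d$. The other is the order of $K_k(n,d,r)$ when $n/d\to\infty$ and $1\ll k\ll d$.
\end{remark}

\end{document}
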